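# A short proof of Scanner consistency, with a corrected condition on the fusion penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deciding which locations have a temporal trend, and which share a mean curve, is a basic problem for spatial-temporal data. The Scanner estimator of Wang and Zhang (2024) does both by fitting B-splines under a sparse penalty and a fusion penalty. We give a short proof of its consistency for a fixed number of locations, fixed smooth curves, common random time points, mixing errors, and two usual standardizations of the B-splines. The proof rests on one deterministic comparison. If the penalty levels tend to zero more slowly than the noise level, then with probability tending to one the oracle least squares estimator is the unique global minimizer. The published tuning condition also allows a fusion level that does not tend to zero. In that range we prove the result for a local minimizer, with the adjacent-centered basis and a fixed margin in the separation condition. Three examples show that none of these three qualifications can be dropped, so the published statement needs a correction there.

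**KEYWORDS**

fusion penalty, minimax concave penalty, oracle estimator, spatial cluster detection, temporal trend detection

## 1 | INTRODUCTION

Climate, disease and pollution records often consist of one time series at each of many sites. An analyst then wants to know where the mean changes over time and which sites can be pooled. For $n$ locations observed at $T$ time points, consider the model

$$y_{il}=g_i(t_l)+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,T. \tag{1}$$

Motivated by precipitation data, Wang and Zhang (2024) proposed the Scanner estimator for (1). It fits $J+1$ spline coefficients at each location and applies the minimax concave penalty (MCP; Zhang, 2010) both to the trends and to differences between neighbors. Their Theorem 1 treats known clusters, and their Theorem 2 transfers the result to unknown clusters. Together the theorems give detection of the zero trends and the rate $\{(J+1)/T\}^{1/2}+J^{-d}$ for $d$ times continuously differentiable curves.

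Results of this kind have a long history. Following Fan and Li (2001), Wang et al. (2008) proved selection consistency for penalized spline components. For fusion penalties, Ke et al. (2015), Ma and Huang (2017) and Ma et al. (2020) showed that an oracle estimator is a local minimizer. They compare a nearby point with its clusterwise average and expand the objective between the two. Liu et al. (2023) treated the fusion of spline curves under mixing errors. For coordinatewise penalties, Kim et al. (2008) and Zhang and Zhang (2012) gave conditions under which the oracle estimator is a global minimizer. The only proof of the Scanner theorems that we know of is in the supplement of Wang and Zhang (2024). We have not seen that supplement, so our comparison is with the related arguments just cited.

In this paper, one inequality handles both penalties. Leaving the true model reduces the loss by at most a small multiple of the distance moved, and never by more than a small constant. The MCP charges more than the lesser of these two amounts. Passing to the nearby structured point is taken from the fusion papers above, and letting a concave penalty dominate the noise is in the spirit of the null consistency condition of Zhang and Zhang (2012). We also use the fact that the spline bias cancels exactly in every direction that should be shrunk to zero.

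The known-cluster theorem then becomes a special case of the general one. The proof of the theorems needs no shrinking neighborhoods, no derivatives of the penalty, no exponential inequalities and no eigenvalue bounds for the standardized basis. It quotes only the spline approximation theorem and a covariance inequality.

Under the conventions of Sections 2 and 3, we prove the published Theorem 1 in full. We also prove the published Theorem 2, for the global minimizer, whenever the fusion level $\lambda_2$ tends to zero or stays below a small constant. That theorem is printed under the weaker condition $b>\gamma_2\lambda_2$, where $b$ is the smallest distance between clusters, and in this generality it is false. If $\limsup\gamma_2\lambda_2<b$ and the basis is adjacent-centered, we prove it for a local minimizer.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Supporting Information at the end of the paper.

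## 2 | METHODOLOGY

### 2.1 | The Scanner model

The locations are partitioned into clusters, and $g_i=g_{i'}$ exactly when $i$ and $i'$ are in the same cluster. The time points lie in $[0,1]$, and $E_t$ denotes integration against their density. Write $g_i=\mu_i^0+f_i$ with $E_tf_i=0$. Let $\mathcal S_f=\{i:f_i\ne0\}$ and $\mathcal N_f=\{i:f_i=0\}$.

Let $N_0,\dots,N_J$ be the B-splines of degree $d\ge1$ on $[0,1]$, with knot spacings between two fixed positive multiples of $1/J$. Wang and Zhang (2024) ask for a standardized basis, with $E_tB_j=0$ and $E_tB_j^2=1$, but give no formula. We cover two usual constructions,

$$B_j=\frac{u_j-u_{\pi(j)}}{\nu_j},\qquad u_j=\frac{N_j}{E_tN_j},\qquad \nu_j^2=E_t(u_j-u_{\pi(j)})^2,\qquad j=1,\dots,J. \tag{2}$$

*Adjacent centering* takes $\pi(j)=j-1$ (compare Liu & Yang, 2010; Wang & Yang, 2007). *Anchored centering* takes $\pi(j)=0$ (compare Xue & Yang, 2006). In both cases $1,B_1,\dots,B_J$ is a basis of the spline space. Put $B=(B_1,\dots,B_J)^\top$, and write $s[v]=(1,B^\top)v$ for the spline with coefficients $v\in\mathbb R^{J+1}$.

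Under Condition (C1) below, $B_j$ vanishes outside a set of probability $O(1/J)$. Two applications of the Cauchy–Schwarz inequality therefore give

$$E_t|B_j|\le CJ^{-1/2},\qquad E_t|s[v]|\le C_1\|v\|. \tag{3}$$

Here $\|\cdot\|$ is the Euclidean norm. The letters $C,C_0,C_1$ denote constants that do not depend on $T$ or on the penalty levels.

### 2.2 | Penalized estimation

The MCP is $\mathcal P(x;\gamma,\lambda)=\int_0^x(\lambda-z/\gamma)_+\,dz$ for $x\ge0$. It satisfies

$$\tfrac12\min(\lambda x,\gamma\lambda^2)\le\mathcal P(x;\gamma,\lambda)\le\tfrac12\gamma\lambda^2, \tag{4}$$

with equality on the right when $x\ge\gamma\lambda$.

Location $i$ has coefficients $\alpha_i=(\mu_i,\beta_i^\top)^\top$, and $\alpha$ stacks them. Let $X$ have rows $(1,B(t_l)^\top)$. Put $Z=T^{-1/2}I_n\otimes X$ and $Y=T^{-1/2}y$, where $y$ stacks the observations by location. For a set $\mathcal E$ of edges between locations, the Scanner objective is

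$$Q(\alpha)=\ell(\alpha)+\sum_{i=1}^n\mathcal P(\|\beta_i\|;\gamma_1,\lambda_{1i})+\sum_{\{i,i'\}\in\mathcal E}\mathcal P(\|\alpha_i-\alpha_{i'}\|;\gamma_2,\lambda_2), \tag{5}$$

where $\ell(\alpha)=\frac12\|Y-Z\alpha\|^2$.

Wang and Zhang (2024) take $\mathcal E$ to be a given connected graph $\mathcal G$, or a minimum spanning tree (MST) of $\mathcal G$. The MST weights are $\|\check\alpha_i-\check\alpha_{i'}\|$, where $\check\alpha$ minimizes $\ell$. Their *known-cluster problem* minimizes the first two terms of (5) over all $\alpha$ that are constant on clusters.

### 2.3 | The oracle estimator

Write each penalty term in (5) as $\mathcal P(\|D_a\alpha\|;\gamma_a,\lambda_a)$, where $D_a\alpha$ is $\beta_i$ or $\alpha_i-\alpha_{i'}$. A term is *null* if it belongs to a location in $\mathcal N_f$ or to an edge inside a cluster. Otherwise it is *active*. A term is *saturated* at $\alpha$ if $\|D_a\alpha\|\ge\gamma_a\lambda_a$.

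Let $\mathcal M$ be the subspace on which $D_a\alpha=0$ for every null $a$. Define

$$\alpha^\circ=\arg\min_{\alpha\in\mathcal M}\ell(\alpha),\qquad \Delta=\ell(\alpha^\circ)-\min\ell,\qquad \eta=\|\nabla\ell(\alpha^\circ)\|.$$

We call $\alpha^\circ$ the oracle estimator.

## 3 | THEORETICAL PROPERTIES

Throughout, $T\to\infty$, while $n$, the curves $g_i$ and $\gamma_1,\gamma_2>0$ are fixed. The penalty levels are nonrandom. Let $\|\cdot\|_2$ be the $L_2[0,1]$ norm, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest $\lambda_{1i}$. Put

$$r_T=\{(J+1)/T\}^{1/2},\qquad R_T=r_T+J^{-d},\qquad b=\min\{|\mu_i^0-\mu_{i'}^0|+\|f_i-f_{i'}\|_2\},$$

where the minimum is over locations in different clusters. We use the following conditions.

- **(C1)** The time points are independent draws from a density on $[0,1]$ that is bounded above and bounded away from zero.
- **(C2)** Given the time points, each sequence $(\epsilon_{il})_l$ has mean zero, fourth moments at most $M_1$, and strong mixing coefficients at most $M_2\rho^k$ at lag $k$. Here $M_1$, $M_2$ and $\rho\in(0,1)$ are constants.
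- **(C3)** Each $f_i$ is $d$ times continuously differentiable on $[0,1]$.
- **(C4)** $\|f_i\|_2\ge c_f>0$ for $i\in\mathcal S_f$.
- **(C5)** Each cluster induces a connected subgraph of $\mathcal G$.

These are the conditions of Wang and Zhang (2024). In (C2) we read mixing as referring to the observation index, as in Liu et al. (2023), and we make the centering and conditioning explicit. Errors at different locations may be dependent. For the tuning parameters we assume

$$J\to\infty,\qquad J^2/T\to0,\qquad \lambda_{\max}\to0,\qquad \lambda_{\min}/r_T\to\infty. \tag{6}$$

The published assumptions are $J=O(T^\kappa)$ with $0<\kappa<1/2$, $\lambda_{\max}\to0$ and $\lambda_{\min}/R_T\to\infty$. They imply (6).

The first lemma is deterministic and contains the whole treatment of the penalties.

**Lemma 1.** *Suppose that $Z$ has full column rank, and that $2n^{3/2}\eta<\lambda_a$ and $2\Delta<\gamma_a\lambda_a^2$ for every null $a$. Then $Q(\alpha)>Q(\alpha^\circ)$ for every $\alpha\ne\alpha^\circ$ at which all active terms are saturated.*

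The second lemma concerns only least squares.

**Lemma 2.** *Assume (C1)–(C3), $J\to\infty$ and $J^2/T\to0$, and fix $\mathcal E$. With probability tending to one,*

$$\tfrac12\sum_iE_ts[\alpha_i]^2\le\|Z\alpha\|^2\le2\sum_iE_ts[\alpha_i]^2\quad\text{for all }\alpha, \tag{7}$$

*so that $Z$ has full column rank. Moreover, $\Delta=O_p(r_T^2)$, $\eta=O_p(r_T)$, and for every $i$,*

$$|\mu_i^\circ-\mu_i^0|+\|B^\top\beta_i^\circ-f_i\|_2=O_p(R_T).$$

We first state the result for known clusters.

**Theorem 1.** *Assume (C1)–(C4) and (6), with either basis in (2). With probability tending to one, the known-cluster problem has a unique minimizer $\tilde\alpha$. With $\tilde f_i=B^\top\tilde\beta_i$, the following hold.*

1. *With probability tending to one, $\tilde f_i=0$ for all $i\in\mathcal N_f$.*
2. *$|\tilde\mu_i-\mu_i^0|+\|\tilde f_i-f_i\|_2=O_p(R_T)$ for all $i$.*

Next, the clusters are unknown.

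**Theorem 2.** *Assume the conditions of Theorem 1 and $\lambda_2/r_T\to\infty$. Let $\mathcal E$ be any edge set, possibly chosen from the data.*

*(a) There is a constant $c_0>0$ such that, if $\limsup\lambda_2<c_0$, then with probability tending to one $\alpha^\circ$ is the unique global minimizer of $Q$. In particular, this holds if $\lambda_2\to0$.*

*(b) If the basis is adjacent-centered and $\limsup\gamma_2\lambda_2<b$, then with probability tending to one $\alpha^\circ$ is a strict local minimizer of $Q$.*

*In either case, denote this minimizer by $\hat\alpha$ and put $\hat f_i=B^\top\hat\beta_i$. Then for all $i$,*

$$|\hat\mu_i-\tilde\mu_i|+\|\hat f_i-\tilde f_i\|_2=O_p(R_T).$$

Theorem 2 has the following consequences for trends and clusters.

**Corollary 1.** *In either case of Theorem 2, $\{i:\hat f_i=0\}=\mathcal N_f$ with probability tending to one, and $|\hat\mu_i-\mu_i^0|+\|\hat f_i-f_i\|_2=O_p(R_T)$ for all $i$.*

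**Corollary 2.** *In either case of Theorem 2, assume also (C5), and let $\mathcal E$ be $\mathcal G$ or its MST. With probability tending to one, $\hat\alpha=\tilde\alpha$, and $\hat\alpha_i=\hat\alpha_{i'}$ exactly when $i$ and $i'$ are in the same cluster.*

*Remark 1.* Theorem 1 and Theorem 2(a) use (2) only through the standardization and (3). They hold for any standardized basis of the same spline space that satisfies (3).

## 4 | EXAMPLES

This section shows that each qualification in Theorem 2(b) is needed. In every example there are two locations joined by an edge, with $g_1=0$. The time points are uniform, the knots are equally spaced, and the errors are independent $N(0,1)$ variables, independent of the times. We take $J$ and $\lambda_{1i}$ to satisfy the published assumptions. Each example also has $b>\gamma_2\lambda_2$ and $\lambda_2/R_T\to\infty$.

### 4.1 | The global minimizer can be inconsistent

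Take either basis, $g_2=8/5$, $\gamma_2=3/2$ and $\lambda_2=1$. At $\alpha_1=\alpha_2=(4/5,0,\dots,0)^\top$ the penalties vanish, and $Q-\min\ell\to16/25$ in probability. Every $\alpha$ with $|\mu_2-\mu_1|\ge3/2$ has $Q-\min\ell\ge3/4>16/25$.

With probability tending to one, every global minimizer therefore has $|\hat\mu_2-\hat\mu_1|<3/2$. Since $\tilde\mu_2-\tilde\mu_1\to8/5$, the conclusion of the published Theorem 2 fails for global minimizers.

### 4.2 | A margin is needed

Take either basis, $g_2=3/2$, $\gamma_2=3/2$ and $\lambda_2=1-1/T$. The difference $z$ of the two sample means is $N(3/2,2/T)$, so the event $z<\gamma_2\lambda_2$ has probability tending to $1/2$.

Fix $\beta_1=\beta_2=0$ and fix $\mu_1+\mu_2$. As a function of $\delta=\mu_2-\mu_1>0$, the objective equals $(\delta-z)^2/4+\mathcal P(\delta;\gamma_2,\lambda_2)$ up to a constant. This function is strictly concave on $(0,\gamma_2\lambda_2)$. On the event above, its derivative is positive on $[\gamma_2\lambda_2,\infty)$.

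On that event, no local minimizer has both zero trends and $\hat\mu_2>\hat\mu_1$. Thus the conclusion of Corollary 1 fails for every choice of local minimizer.

### 4.3 | The basis matters

For anchored centering, $\|w\|\le C_0\|B^\top w\|_2$ for all $w$, by (S3) below. Take $g_2=1+f_2$, where $f_2$ is linear and centered with $\|f_2\|_2=\tau$. For small $\tau>0$ and any $\gamma_2$, we can fix $\lambda_2$ so that

$$(1+C_0^2\tau^2)^{1/2}<\gamma_2\lambda_2<1+\tau=b.$$

Suppose that a sequence of local minimizers $\hat\alpha$ is consistent. Then $\hat\mu_2-\hat\mu_1\to1$, and $x=\|\hat\alpha_2-\hat\alpha_1\|\le(1+C_0^2\tau^2)^{1/2}+o_p(1)$. The derivative of the penalties in $\mu_2$ is $(\lambda_2-x/\gamma_2)(\hat\mu_2-\hat\mu_1)/x$, which stays bounded away from zero.

The intercept columns of $Z$ have norm one. By Lemma 2, the derivative of $\ell$ in $\mu_2$ is therefore at most $\|Z(\hat\alpha-\alpha^\circ)\|+\eta=o_p(1)$ in absolute value. This contradicts stationarity, so no sequence of local minimizers is consistent.

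## 5 | CONCLUSION

For fixed $n$ and vanishing penalty levels that dominate $r_T$, the consistency of Scanner follows from one deterministic comparison and the analysis of ordinary least squares. The argument identifies the global minimizer exactly, and the penalty levels need not dominate the approximation error $J^{-d}$. For a nonvanishing fusion level, the condition $b>\gamma_2\lambda_2$ alone is insufficient, and Theorem 2 gives two corrected forms.

We have not studied growing $n$, data-driven penalty levels, or whether a particular algorithm reaches the minimizer described here.

## SUPPORTING INFORMATION

### S1 | Proof of Lemma 1

The active terms take their largest possible values at $\alpha$, and the null terms vanish at $\alpha^\circ$. Hence

$$Q(\alpha)-Q(\alpha^\circ)\ge\sum_{a\text{ null}}\mathcal P(\|D_a\alpha\|;\gamma_a,\lambda_a)-\{\ell(\alpha^\circ)-\ell(\alpha)\}.$$

If $\alpha\in\mathcal M$, the right side is positive, because $\alpha^\circ$ is the unique minimizer of $\ell$ on $\mathcal M$.

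Otherwise, choose the null term $a$ with the largest $x=\|D_a\alpha\|>0$. In each connected component of the graph of null edges, copy one location's coefficients to the others. If the component has no trend, also set its spline part to zero. This produces a point of $\mathcal M$ and moves each $\alpha_i$ by at most $nx$, so $\operatorname{dist}(\alpha,\mathcal M)\le n^{3/2}x$.

Since $\ell$ is convex and $\nabla\ell(\alpha^\circ)$ is orthogonal to $\mathcal M$, we have $\ell(\alpha^\circ)-\ell(\alpha)\le\eta\operatorname{dist}(\alpha,\mathcal M)$. The same difference is also at most $\Delta$. By (4),

$$\ell(\alpha^\circ)-\ell(\alpha)\le\min(n^{3/2}\eta x,\Delta)<\tfrac12\min(\lambda_ax,\gamma_a\lambda_a^2)\le\mathcal P(x;\gamma_a,\lambda_a).\qquad\square$$

### S2 | Proof of Lemma 2

We use two published facts.

- If $g\in C^d[0,1]$ and the knot spacings are at most $h$, some spline $s$ of degree $d$ satisfies $\sup|g-s|\le Ch^d\sup|g^{(d)}|$ (de Boor, 2001, Chapter XII).
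- If $U$ and $V$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\theta$, then $|\operatorname{Cov}(U,V)|\le8\theta^{1/2}(EU^4\,EV^4)^{1/4}$ (Davydov's inequality; Hall & Heyde, 1980, Corollary A.2).

**Design.** This step is standard (compare Huang, 2003). Equivalence of norms on polynomials of degree at most $d$, rescaled to each knot interval, gives $\sup s^2\le CJE_ts^2$ for every spline $s$. Let $\psi$ be the vector of an $E_t$-orthonormal basis of the spline space. Taking $s=\psi(t)^\top\psi(\cdot)$ shows that $\|\psi(t)\|^2\le CJ$. By independence, in the Frobenius norm,

$$E\Big\|T^{-1}\sum_l\psi(t_l)\psi(t_l)^\top-I\Big\|_F^2\le T^{-1}E_t\|\psi\|^4\le CJ^2/T\to0.$$

This proves (7).

**Noise.** Write $Y=G+\varepsilon$, where $G$ and $\varepsilon$ stack $T^{-1/2}g_i(t_l)$ and $T^{-1/2}\epsilon_{il}$. By (C2) and Davydov's inequality, the conditional covariance matrix of each sequence $(\epsilon_{il})_l$ has bounded absolute row sums, and hence bounded operator norm. Stacking the locations multiplies this bound by at most $n$. For any matrix $A$ that depends only on the time points, it follows that

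$$E(\|A\varepsilon\|^2\mid t_1,\dots,t_T)\le C\|A\|_F^2/T. \tag{S1}$$

**Cancellation of the bias.** Let $H$ and $\Pi$ be the orthogonal projections onto the range of $Z$ and onto $Z\mathcal M$. The matrix $H$ applies the same smoother at every location, and this smoother reproduces constants. Therefore $HG\in Z\mathcal M$, that is, $\Pi G=HG$. Consequently,

$$Z\alpha^\circ=HG+\Pi\varepsilon,\qquad 2\Delta=\|(H-\Pi)\varepsilon\|^2,\qquad \eta=\|Z^\top(H-\Pi)\varepsilon\|.$$

The projections $\Pi$ and $H-\Pi$ have squared Frobenius norm at most $n(J+1)$. Since $E_tB_j^2=1$, we also have $E\|Z^\top(H-\Pi)\|_F^2\le E\|Z\|_F^2=n(J+1)$. By (S1), each of $\|\Pi\varepsilon\|$, $\Delta^{1/2}$ and $\eta$ is $O_p(r_T)$.

**Rate.** Choose $\alpha^*$ with $\sup|s[\alpha_i^*]-g_i|\le CJ^{-d}$ for all $i$. Then

$$\|Z(\alpha^\circ-\alpha^*)\|=\|H(G-Z\alpha^*)+\Pi\varepsilon\|=O_p(R_T).$$

By (7), $E_t(s[\alpha_i^\circ]-g_i)^2=O_p(R_T^2)$. Since $B$ and $f_i$ are centered, this quantity equals $(\mu_i^\circ-\mu_i^0)^2+E_t(B^\top\beta_i^\circ-f_i)^2$. Condition (C1) converts the last term to the $L_2$ norm. $\square$

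### S3 | Proof of Theorems 1 and 2

There are finitely many edge sets on $n$ locations, so a union bound lets us treat $\mathcal E$ as fixed. By Lemma 2 and the tuning conditions, the hypotheses of Lemma 1 hold with probability tending to one. It remains to check saturation.

Let $m>0$ be the smallest of the numbers $E_t|f_i|$ for $i\in\mathcal S_f$ and $E_t|g_i-g_{i'}|$ for $i,i'$ in different clusters. If there are no such numbers, there are no active terms and we may take $m=1$. Put $e(\alpha)=\max_iE_t|s[\alpha_i]-g_i|$.

In $E_t$-mean absolute value, $B^\top\beta_i$ is within $2e(\alpha)$ of $f_i$, and $s[\alpha_i-\alpha_{i'}]$ is within $2e(\alpha)$ of $g_i-g_{i'}$. Thus (3) gives

$$\|D_a\alpha\|\ge\{m-2e(\alpha)\}/C_1\quad\text{for every active }a. \tag{S2}$$

**The global minimizer.** Let $\alpha$ be any point with $Q(\alpha)\le Q(\alpha^\circ)$. By the upper bound in (4),

$$\tfrac12\|Z\alpha-HY\|^2=\ell(\alpha)-\min\ell\le\Delta+C(\lambda_{\max}^2+\lambda_2^2).$$

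Since $\|Z\alpha^\circ-HY\|^2=2\Delta$, Lemma 2 gives $e(\alpha)\le C\lambda_2+o_p(1)$, uniformly over such $\alpha$.

Choose $c_0$ so small that $Cc_0\le m/8$ and $\gamma_2c_0\le m/(2C_1)$. With probability tending to one, (S2) then gives $\|D_a\alpha\|\ge m/(2C_1)\ge\gamma_a\lambda_a$ for all such $\alpha$ and all active $a$. Lemma 1 forces $\alpha=\alpha^\circ$. This proves Theorem 2(a).

**Known clusters.** Apply the preceding step with $\lambda_2=\lambda_{\min}$ and with $\mathcal E$ consisting of all pairs inside clusters. On vectors that are constant on clusters, $Q$ is the known-cluster objective. The unique global minimizer $\alpha^\circ$ is such a vector, so it equals $\tilde\alpha$. Theorem 1 now follows from $\alpha^\circ\in\mathcal M$ and Lemma 2.

**The local minimizer.** By continuity and Lemma 1, it suffices to show that, with probability tending to one, $\|D_a\alpha^\circ\|>\gamma_a\lambda_a$ for every active $a$. For the sparse terms this follows from (S2), since $e(\alpha^\circ)=o_p(1)$ and $\lambda_{\max}\to0$.

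For an active edge $\{i,i'\}$, put $\phi=f_i-f_{i'}$. If $\phi=0$, then

$$\|\alpha_i^\circ-\alpha_{i'}^\circ\|\ge|\mu_i^\circ-\mu_{i'}^\circ|\ge b-o_p(1),$$

which suffices because $\limsup\gamma_2\lambda_2<b$.

Suppose that $\phi\ne0$. An adjacent-centered $B_j$ has mean zero and is supported on an interval of length $O(1/J)$. Subtracting from the Lipschitz function $\phi$ its value at a point of that interval gives $|E_t(\phi B_j)|\le CJ^{-1}E_t|B_j|\le CJ^{-3/2}$. Hence

$$CJ^{-1}\|\beta_i^\circ-\beta_{i'}^\circ\|\ge E_t\{\phi B^\top(\beta_i^\circ-\beta_{i'}^\circ)\}=E_t\phi^2+o_p(1).$$

Thus $\|\alpha_i^\circ-\alpha_{i'}^\circ\|\to\infty$ in probability. This proves Theorem 2(b).

Finally, with probability tending to one, $\hat\alpha$ and $\tilde\alpha$ are both oracle estimators, for possibly different edge sets. Lemma 2 and the triangle inequality give the last assertion of Theorem 2. $\square$

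### S4 | Proof of the corollaries

Corollary 1 follows from $\alpha^\circ\in\mathcal M$, Lemma 2 and (C4).

For Corollary 2, suppose first that every cluster is connected in $\mathcal E$. Then $\mathcal M$ is the subspace used for known clusters, so $\hat\alpha=\tilde\alpha$ with probability tending to one. Locations in different clusters receive different coefficients by consistency. By (C5), this settles the case $\mathcal E=\mathcal G$.

It remains to show that every cluster is connected in the MST with probability tending to one. This is the spline version of a result of Zhang et al. (2024). We use the stability of B-splines (DeVore & Lorentz, 1993, Chapter 5, Theorem 4.2). For our knots and $p=1,2$, it states that

$$J^{-1}\sum_k|c_k|^p\le C\int_0^1\Big|\sum_kc_kN_k\Big|^p.$$

Write $B^\top w=\sum_ka_ku_k$. Then $w_j=\nu_j\sum_{k\ge j}a_k$ under adjacent centering, and $w_j=\nu_ja_j$ under anchored centering. Since $E_tN_k\asymp1/J$ and $0\le N_k\le1$, we have $\nu_j\le CJ^{1/2}$. Stability with $p=1$ and $p=2$, respectively, gives

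$$|w_j|\le CJ^{1/2}\|B^\top w\|_2\ \ \text{(either basis)},\qquad \|w\|\le C_0\|B^\top w\|_2\ \ \text{(anchored basis)}. \tag{S3}$$

On the event (7), the first bound shows that every coordinate of every $\alpha$ has square at most $CJ\|Z\alpha\|^2$. Equivalently, every diagonal entry of $(Z^\top Z)^{-1}$ is at most $CJ$. Thus $A=(Z^\top Z)^{-1}Z^\top$ satisfies $\|A\|_F^2\le CJ^2$.

Now $\check\alpha=AG+A\varepsilon$, and $AG$ is constant on clusters. By (S1), the weights of edges inside clusters are $O_p(J/\sqrt T)=o_p(1)$. On the other hand, $\|Z(\check\alpha-\alpha^\circ)\|^2=2\Delta$ gives $e(\check\alpha)=o_p(1)$. By (S2), the weights of edges between clusters stay bounded away from zero. With probability tending to one, every edge inside a cluster is therefore lighter than every edge between clusters.

Suppose that, on this event, a cluster is disconnected in the MST. By (C5), some edge of $\mathcal G$ joins two of its pieces. The tree path between the ends of this edge contains an edge between clusters. Exchanging the two edges gives a lighter spanning tree, which is a contradiction. $\square$
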